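# Optimal Subsampling for Multiplicative Regression under a First-Moment Condition on the Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive responses are often heavy-tailed, whereas the limit theory of optimal subsampling relies on higher moments. For multiplicative regression, Wang and Zhang (2022) obtained a normal limit at rate $r^{-1/2}$, where $r$ is the subsample size. They assumed independent data, six moments of the loss throughout the parameter space, and eight moments of the covariates. We construct a layered subsampling algorithm with $r\{1+o(1)\}$ draws that needs none of these assumptions. In fixed dimension with a compact parameter space, we assume only that the data are stationary and ergodic and that, at an interior true parameter, the score has mean zero and the expected Hessian is finite and positive definite. The score may have infinite variance. If $\bar g_n$ is the full-data mean score, the estimation error is $O_P(r^{-1/2}+\|\bar g_n\|)$, and the L-optimal normal limit holds if and only if $\sqrt r\,\bar g_n\to0$ in probability. The original two-step algorithm satisfies the same criterion when the expected loss is finite near the true parameter, and it can break down otherwise.

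**Keywords:** Asymptotic normality; Heavy tails; Infinite variance; Multiplicative regression; Optimal subsampling.

## 1 Introduction

When a dataset is too large for iterative fitting, one may fit the model to a small weighted subsample. Wang, Zhu and Ma (2018) chose the sampling probabilities for logistic regression by minimizing an asymptotic variance, and estimated them from a uniform pilot. Ai *et al.* (2021) treated generalized linear models. Wang, Zou and Wang (2022) developed a theory for general M-estimators, assuming a fourth moment of the score and a second moment of the Hessian. Wang and Xi (2026) pooled the pilot with the main subsample, for inclusion probabilities of the same order as the sampling fraction.

Other work improves the precision of subsample estimators. Fan *et al.* (2022) used empirical likelihood weights, and Wang, Wang and Hu (2026) used stratification. Su and Wang (2024) obtained a faster rate from a full-data correction, assuming more than two moments of the score and the Hessian.

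For positive responses, Chen *et al.* (2010, 2016) fitted the multiplicative regression model by relative errors. Wang and Zhang (2022) derived the L-optimal probabilities for the least product relative error (LPRE) criterion, and Yan and Li (2023) considered functional covariates. The main result of Wang and Zhang, their Theorem 3, is a normal limit for the two-step estimator. Its assumptions exclude errors with infinite variance and covariates with polynomial tails. Heavy tails can change even full-data inference: Egger *et al.* (2026) found stable limits for Poisson pseudo-likelihood estimation of a multiplicative model.

It is classical that ideal importance sampling has a variance involving only a first absolute moment (Kahn and Marshall, 1953). The difficulty here is that the probabilities must be learned, and their errors grow exponentially with the covariates. We know of no earlier limit theorem for optimal subsampling with estimated probabilities that allows a score of infinite variance.

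Our contributions, all for fixed dimension and stationary ergodic data, are as follows. First, we give an algorithm that needs only a centered score and a finite, positive definite expected Hessian, and we find the necessary and sufficient condition on $r$ for it to have the L-optimal normal limit. Second, for the original algorithm we replace the sixth and eighth moments by a first moment of the loss near the true parameter, and show that this condition cannot simply be omitted. Third, we extend the positive results to least squares, logistic, Poisson and gamma losses under an analogous first-moment condition. The improvement concerns the range of validity of the limit law. Its covariance is unchanged.

Section 2 gives the notation and assumptions. Section 3 presents the algorithms and theorems, Section 4 gives two examples, and Section 5 concludes. The Appendix contains the proofs.

## 2 Model and Notations

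Let $Z_i=(X_i,Y_i)$, $i\ge1$, be a stationary ergodic sequence with marginal law $P$, and let $\mathcal F_n=\{Z_i\}_{i=1}^n$. The model is
$$Y_i=\exp(\beta_t^TX_i)\,\epsilon_i,\qquad \epsilon_i>0,$$
where $X_i\in\mathbb R^p$ has first component 1 and $\beta_t$ is interior to a compact set $\Theta$. Fix $\upsilon>0$ and put
$$w(\beta)=Ye^{-\beta^TX}+Y^{-1}e^{\beta^TX},\qquad g(\beta)=\{Y^{-1}e^{\beta^TX}-Ye^{-\beta^TX}\}X,$$
$$h(\beta)=\max\{\|g(\beta)\|,\upsilon\}.$$
The LPRE loss $w(\beta)-2$ has gradient (score) $g(\beta)$ and Hessian $w(\beta)XX^T$. A subscript $i$ denotes evaluation at $Z_i$, and an omitted argument means $\beta_t$. Write
$$W=w\|X\|^2,\qquad \bar g_n=\frac1n\sum_{i=1}^n g_i.$$

For weights $\omega_i\ge0$, define
$$\ell_\omega(\beta)=\frac1n\sum_{i=1}^n\omega_i\{w_i(\beta)-2\}.$$
All minimizations are over $\Theta$, with a measurable choice in case of ties. Unit weights give the full-data estimator $\hat\beta$.

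To *draw $k$ times* from an index set with probabilities $\pi_i$ means to sample with replacement and give each index in the set the weight
$$\omega_i=\frac{\text{number of times }i\text{ is drawn}}{k\pi_i}.$$
Empty sets are skipped. The sizes $r_0$ and $r$ below are deterministic and tend to infinity with $n$.

We use two assumptions. The main theorem needs only the first, except in its last part.

**(C.1)** $Eg=0$, and $\Lambda=E(wXX^T)$ is finite and positive definite.

**(C.2)** $E\{w\exp(\eta\|X\|)\}<\infty$ for some $\eta>0$.

Assumption (C.1) is assumption (H.1) of Wang and Zhang (2022), together with the centering used in their proof. Since $w(\beta_t+u)+w(\beta_t-u)=2w\cosh(u^TX)$, assumption (C.2) says that the expected loss is finite near $\beta_t$. It follows from their sixth-moment assumption (H.6). Chen *et al.* (2016) used a condition of this form for consistency of $\hat\beta$.

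Under (C.1), the matrices
$$\Gamma=E(h)\,E(gg^T/h),\qquad V=\Lambda^{-1}\Gamma\Lambda^{-1}$$
are finite, because $\|g\|^2/h\le\|g\|\le W$. The matrix $V$ is the limit of $r\Sigma$ in Theorem 3 of Wang and Zhang. (Their (3.11) has a sum in the numerator where their (3.4) has a difference; we read this as a misprint.) The moment requirement in (C.1) is thus the one needed to define $V$.

We say that $U_n\xrightarrow{d}N(0,V)$ *given $\mathcal F_n$* if the conditional characteristic function of $U_n$ converges pointwise in probability to that of $N(0,V)$.

## 3 Subsample-Based Estimation Method

### 3.1 Two-Step Subsampling Algorithm

We begin with the procedure of Wang and Zhang (2022).

---

**Algorithm 1** Two-Step Subsampling

**Step 1.** Draw $r_0$ times uniformly from $\{1,\dots,n\}$. Minimize $\ell_\omega$ to obtain $\tilde\beta_0$.

**Step 2.** Discard these weights. Draw $r$ times from $\{1,\dots,n\}$ with probabilities proportional to $h_i(\tilde\beta_0)$. Minimize $\ell_\omega$ to obtain $\breve\beta$.

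---

**Theorem 1.** *Assume (C.1) and (C.2), and let $r_0,r,n\to\infty$ at arbitrary relative rates. Then $\sqrt r(\breve\beta-\hat\beta)\xrightarrow{d}N(0,V)$ given $\mathcal F_n$, and*
$$\hat\beta-\beta_t=-\{\Lambda^{-1}+o_P(1)\}\bar g_n.\tag{3.1}$$
*Consequently, $\sqrt r(\breve\beta-\beta_t)\xrightarrow{d}N(0,V)$ if and only if $\sqrt r\,\bar g_n\to0$ in probability.*

Without (C.2), the algorithm can fail even for light-tailed errors.

**Proposition 1.** *Let the observations be independent and satisfy (C.1). Suppose that $\epsilon$ is independent of $X$, $Ew^2<\infty$, $P(\epsilon\ne1)>0$, and $x^\nu P(\|X\|>x)\to c\in(0,\infty)$ for some $\nu>2$. If $r\le n$ and $r_0=O(n^{2/\nu}/\log^2n)$, then, with probability bounded away from zero for large $n$, all $r$ draws in Step 2 of Algorithm 1 are the same observation.*

On that event the criterion depends on $\beta$ through a single linear combination and cannot identify it.

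### 3.2 Layered Subsampling Algorithm

A pilot with error $\delta$ determines $w_i$ only up to a factor $\exp(\delta\|X_i\|)$, so it is reliable for covariates of size up to $1/\delta$. On the other hand, deleting observations with $\|X_i\|>M$ creates a bias for which (C.1) guarantees only the order $o(1/M)$. We therefore need to keep covariates of size up to $\sqrt r$, although (C.1) guarantees no rate for a uniform pilot.

Our solution rests on one observation: *the bias caused by deletion at level $M$ is small enough for the resulting fit to serve as a pilot at level $2M$.* We can therefore work outward through the layers
$$S_1=\{i:\|X_i\|\le2\},\qquad S_j=\{i:2^{j-1}<\|X_i\|\le2^j\}\quad(j\ge2).$$
Let $D_j=S_1\cup\dots\cup S_j$, $D_0=\emptyset$, $K_0=\lceil\log_4r_0\rceil$ and $K=\lceil\log_4r\rceil$.

---

**Algorithm 2** Layered Subsampling

**Subroutine** Sweep$(a,b,s)$. Start from given weights on $D_a$ and zero weights elsewhere. For $j=a+1,\dots,b$:

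- Let $\beta^{(j-1)}$ minimize $\ell_\omega$ with the current weights.
- Draw $\lceil2^{-j}s\rceil$ times from $S_j$ with probabilities proportional to $h_i(\beta^{(j-1)})$, keeping the weights on $D_{j-1}$.

Return a minimizer $\beta^{(b)}$ of $\ell_\omega$ with the final weights.

**Step 1.** Run Sweep$(0,K_0,r_0)$ to obtain $\tilde\beta_0$. For $i\in S_j$, $j\le K_0$, let $q_i$ be $2^{-j}$ times the probability used for $i$.

**Step 2.** Discard the pilot weights and put $\hat m=n^{-1}\sum_{i\in D_{K_0}}h_i(\tilde\beta_0)$. Draw $r$ times from $D_{K_0}$ with probabilities
$$\pi_i\propto\frac{h_i(\tilde\beta_0)}{n\hat m}+\frac{r_0}{r}q_i.\tag{3.2}$$

**Step 3.** Starting from the weights of Step 2, run Sweep$(K_0,K,r)$ to obtain $\beta^\dagger$.

---

The total number of draws, including the pilot, is at most $r+r_0+r/\sqrt{r_0}+K$. This is $r\{1+o(1)\}$ when $r_0=o(r)$. Each $h_i$ is evaluated at most twice, so the work on the full data is $O(np)$, as in Algorithm 1. There are at most $K+1$ subsample fits, and no tail index has to be known.

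Sampling within dyadic rings is familiar from clustering coresets (Chen, 2009), and updating a design between waves is familiar from two-phase studies (Chen and Lumley, 2020). The second term of (3.2) is a defensive component in the sense of Hesterberg (1995). The new ingredient is that the inner layers supply the pilot for the next layer, with the error control in Lemma 5.

Using the final weights, we estimate $V$ by $\hat V=\hat\Lambda^{-1}\hat\Gamma\hat\Lambda^{-1}$, where
$$\hat\Lambda=\nabla^2\ell_\omega(\beta^\dagger),\qquad \hat\Gamma=\frac{\hat m}{n}\sum_{i\in D_{K_0}}\omega_i\frac{g_i(\beta^\dagger)g_i(\beta^\dagger)^T}{h_i(\tilde\beta_0)}.$$
The following is our main result. It imposes no relation between $r$ and $n$.

**Theorem 2.** *Assume (C.1), and let $r_0,r,n\to\infty$ with $r_0=o(r)$.*

*(i) $\|\beta^\dagger-\beta_t\|=O_P(r^{-1/2}+\|\bar g_n\|)$.*

*(ii) If $\sqrt r\,\bar g_n=O_P(1)$, then $\hat V\to V$ in probability and, given $\mathcal F_n$,*
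$$\sqrt r\,(\beta^\dagger-\beta_t+\Lambda^{-1}\bar g_n)\xrightarrow{d}N(0,V).$$

*(iii) $\sqrt r(\beta^\dagger-\beta_t)=O_P(1)$ if and only if $\sqrt r\,\bar g_n=O_P(1)$. Moreover,*
$$\sqrt r\,(\beta^\dagger-\beta_t)\xrightarrow{d}N(0,V)\tag{3.3}$$
*if and only if $\sqrt r\,\bar g_n\to0$ in probability.*

*(iv) If (C.2) also holds and $\sqrt r\|\bar g_n\|\to\infty$ in probability, then $\beta^\dagger-\beta_t=-\Lambda^{-1}\bar g_n+o_P(\|\bar g_n\|)$.*

Tails and serial dependence thus restrict the subsample size only through the sample mean $\bar g_n$.

**Corollary 1.** *Assume (C.1), and let $r_0,r,n\to\infty$ with $r_0=o(r)$.*

*(a) If the observations are independent and $E\|g\|^\alpha<\infty$ for some $\alpha\in(1,2)$, then $\|\beta^\dagger-\beta_t\|=O_P(r^{-1/2}+n^{1/\alpha-1})$, and (3.3) holds whenever $r=O(n^{2-2/\alpha})$.*

*(b) Suppose that $b_n\bar g_n\xrightarrow{d}S$ with $P(S=0)=0$, and that $\sqrt r/b_n\to\lambda\in[0,\infty]$. If $\lambda<\infty$, then*
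$$\sqrt r(\beta^\dagger-\beta_t)\xrightarrow{d}U-\lambda\Lambda^{-1}S,$$
*where $U\sim N(0,V)$ is independent of $S$. If $\lambda=\infty$ and (C.2) holds, then $b_n(\beta^\dagger-\beta_t)\xrightarrow{d}-\Lambda^{-1}S$, which is also the limit law of $b_n(\hat\beta-\beta_t)$.*

For independent data with $0<E\|g\|^2<\infty$, the condition for (3.3) becomes $r=o(n)$. In that setting, the addition of the two variances in (b) was obtained under stronger assumptions by Wang, Zou and Wang (2022, Theorem 1′).

### 3.3 Other Loss Functions

Let $Y$ take values in an open or closed subset of $\mathbb R$, and consider a loss $\rho(Y,\beta^TX)$. Suppose that its derivatives $\rho'$ and $\rho''$ in the second argument are jointly continuous and satisfy
$$0<\rho''(y,u+v)\le e^{|v|}\rho''(y,u).\tag{3.4}$$
This covers least squares, the logistic loss, the Poisson loss $e^u-yu$, and the gamma loss $ye^{-u}+u$ with $y>0$. Use $\rho$ in $\ell_\omega$ and redefine
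$$g=\rho'X,\quad w=1+|\rho'|+\rho'',\quad h=\max\{\|g\|,\upsilon(1+\rho'')\},\quad \Lambda=E(\rho''XX^T).$$

**Theorem 3.** *With these definitions, Theorems 1 and 2 and Corollary 1 remain valid if (C.1) is replaced by the assumptions that $Eg=0$, $E(w\|X\|^2)<\infty$ and $\Lambda$ is positive definite.*

## 4 Examples

### 4.1 Pareto Errors

Let the observations be independent, with $\epsilon$ independent of $X$ and $E(XX^T)$ finite and positive definite. For $\alpha\in(1,2)$, take
$$P(\epsilon>x)=(x_0/x)^\alpha\quad(x\ge x_0),\qquad x_0=\sqrt{(\alpha-1)/(\alpha+1)}.$$
Then $E\epsilon=E\epsilon^{-1}$, so (C.1) holds, but the score has infinite variance. By the lemma of Breiman (1965) and the stable central limit theorem, $n^{1-1/\alpha}\bar g_n$ converges to a nondegenerate $\alpha$-stable law. Hence (3.3) holds exactly when $r=o(n^{2-2/\alpha})$.

Take $\alpha=3/2$ and Gaussian covariates. By (3.1), a uniform subsample drawn without replacement has error of exact order $r^{-1/3}$. Both algorithms have a normal error of order $r^{-1/2}$ when $r=o(n^{2/3})$, and the full-data limit law when $r/n^{2/3}\to\infty$.

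The $t_5$ covariates in Case 3 of the simulations of Wang and Zhang (2022) violate (C.2), as well as the assumptions of their theorem. Parts (i)–(iii) of Theorem 2 cover them, even with Pareto errors.

### 4.2 Errors with Long Memory

Let $\log\epsilon_i$ be a stationary standard Gaussian sequence with lag-$k$ correlation $c_k=O(k^{-\theta})$, $0<\theta<1$. Let the covariates be independent of one another and of the errors, with $E(XX^T)$ finite and positive definite. The sequence $\epsilon_i^{-1}-\epsilon_i$ has mean zero and lag-$k$ covariance $4e\sinh c_k$. Thus $E\|\bar g_n\|^2=O(n^{-\theta})$, and (3.3) holds for $r=o(n^\theta)$. No long-run variance needs to be estimated.

## 5 Conclusion

For stationary ergodic data in fixed dimension, layered subsampling attains the L-optimal normal limit under (C.1) alone, exactly when $\sqrt r\,\bar g_n\to0$ in probability. Our results are asymptotic, and we have not studied finite-sample performance. It remains open whether a bounded number of sampling rounds can suffice under (C.1). Confidence intervals for $\beta_t$ when $\bar g_n$ is heavy-tailed and not negligible are another topic for further work.

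## Appendix

Let $P_n$ be the empirical law, and write $P_n(f;A)$ for the integral of $f$ over $A$. By the ergodic theorem, almost surely $P_n\to P$ weakly, $P_nW\to EW$ and $\bar g_n\to0$. Hence $W$ is uniformly integrable under $\{P_n\}$. Since $W\ge\|X\|^2$,
$$T(L):=\sup_nP_n(W;\|X\|>L)\ \text{ is bounded and tends to }0\text{ as }L\to\infty.\tag{A.1}$$
Under (C.2), $P_n(We^{\eta\|X\|/2})$ is also bounded almost surely.

Unless stated otherwise, we fix a data sequence with these properties. The symbols $P^*$, $E^*$, $O_*$ and $o_*$ refer to the subsampling randomness, and limits of random quantities are in $P^*$-probability. Constants $C$ may depend on the data sequence but not on $n$. All arguments also apply along subsequences.

**Lemma 1.** *If $\beta$ and $\beta'$ are within $\delta$ of $\beta_t$ and $x=\delta\|X\|$, then*
$$w(\beta)\le Ce^xw,\qquad h(\beta)\le \frac{Ce^xW}{\|X\|},$$
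$$\frac{\|g(\beta')\|}{h(\beta)}\le Ce^{2x}\|X\|,\qquad \frac{\|g(\beta')\|^2}{h(\beta)}\le Ce^{3x}W.$$

**Proof.** We have $e^{-x}w\le w(\beta)\le e^xw$ and
$$\{w(\beta)-2\}\|X\|\le\|g(\beta)\|\le w(\beta)\|X\|.$$
As $\|X\|\ge1$, $w(\beta)\ge2$ and $h(\beta)\ge\upsilon$, it follows that
$$C^{-1}w(\beta)\le h(\beta)\le Cw(\beta)\|X\|.\tag{A.2}$$
These bounds, applied to $\beta$ and $\beta'$, give all four inequalities. □

Let $M_n\to\infty$, with $M_n=\infty$ allowed, and put $\mathcal D_n=\{i:\|X_i\|\le M_n\}$. Call nonnegative weights *regular on $\mathcal D_n$* if

- they vanish off $\mathcal D_n$, and $E^*\omega_i=1$ on $\mathcal D_n$;
- $n^{-1}\sum_i\omega_if(Z_i)\to Ef$ for every continuous, compactly supported $f$.

Unit weights are regular. If $f$ is supported on a compact set $\mathcal K$, a round of $k$ draws contributes to this weighted average a conditional variance of at most
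$$\frac{\sup f^2}{\min\{nk\pi_i:Z_i\in\mathcal K\}}.\tag{A.3}$$
Thus weights drawn on a partition of $\mathcal D_n$ are regular if each compact set meets boundedly many parts and the corresponding denominators tend to infinity.

**Lemma 2.** *There are $j_0\ge1$ and $C$ such that, for regular weights $\omega$, the following holds with $P^*$-probability tending to one. If nonnegative weights $\omega'$ agree with $\omega$ on $D_{j_0}$ and $\beta'$ minimizes $\ell_{\omega'}$, then*
$$\|\beta'-\beta\|\le C\|\nabla\ell_{\omega'}(\beta)\|\quad\text{for all }\beta\in\Theta.$$

**Proof.** Choose a continuous, compactly supported $\chi$ with values in $[0,1]$ such that $E(\chi XX^T)\succeq2\kappa I$ for some $\kappa>0$. Choose $j_0$ so that $\|X\|\le2^{j_0}$ on its support. With probability tending to one, $n^{-1}\sum_i\omega_i\chi(Z_i)X_iX_i^T\succeq\kappa I$. Then $\nabla^2\ell_{\omega'}\succeq2\kappa I$, because $w(\cdot)\ge2$. Therefore
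$$0\ge\ell_{\omega'}(\beta')-\ell_{\omega'}(\beta)\ge-\|\nabla\ell_{\omega'}(\beta)\|\,\|\beta'-\beta\|+\kappa\|\beta'-\beta\|^2.\qquad\square$$

The next two lemmas use a nonnegative sequence $\delta_n\to0$ such that
$$P_n\{W(e^{A\delta_n\|X\|}-1);\|X\|\le M_n\}\to0\quad\text{for every }A>0.\tag{A.4}$$
Splitting at $\|X\|=L$ and using (A.1) shows that (A.4) holds if $\delta_nM_n$ is bounded. Under (C.2) it holds for every $\delta_n\to0$, since the part beyond $L$ is eventually at most $Ce^{-\eta L/4}$.

**Lemma 3.** *Assume (A.4), and let $\omega$ be regular on $\mathcal D_n$. Let random functions $f_n$ converge uniformly on compact sets to a continuous $f$ with $|f|\le CW$. If $|f_n|\le A_nWe^{A_n\delta_n\|X\|}$ with $A_n=O_*(1)$, then $n^{-1}\sum_i\omega_if_n(Z_i)\to Ef$. In particular, for $\beta$ and $\beta'$ within $O_*(\delta_n)$ of $\beta_t$,*
$$\nabla\ell_\omega(\beta')-\nabla\ell_\omega(\beta)=\{\Lambda+o_*(1)\}(\beta'-\beta).\tag{A.5}$$

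**Proof.** Let $\chi$ be continuous and compactly supported, with values in $[0,1]$. By regularity and uniform convergence, the weighted average of $\chi f_n$ tends to $E(\chi f)$. On $\{A_n\le A\}$, the weighted average of $(1-\chi)|f_n|$ is at most
$$\frac An\sum_i\omega_i\{1-\chi(Z_i)\}W_ie^{A\delta_n\|X_i\|}.$$
By (A.4), the $E^*$-mean of this bound tends to $A\,E\{(1-\chi)W\}$. Let $\chi\uparrow1$ and then $A\to\infty$. For (A.5), apply the result entrywise to the Hessian of the loss averaged over the segment from $\beta$ to $\beta'$, using Lemma 1. □

**Lemma 4.** *Assume (A.4). Let $\tilde\beta_0-\beta_t=O_*(\delta_n)$, and let $\beta'$ be nonrandom with $\beta'-\beta_t=O(\delta_n)$. Put $\pi_i^\circ=h_i(\tilde\beta_0)/\sum_{l\in\mathcal D_n}h_l(\tilde\beta_0)$. Given the pilot, draw $r$ times from $\mathcal D_n$ with probabilities $\pi_i\ge(1-\gamma_n)\pi_i^\circ$, where $\gamma_n\to0$. Then the weights are regular and*
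$$\frac{\sqrt r}{n}\sum_{i\in\mathcal D_n}(\omega_i-1)g_i(\beta')\xrightarrow{d}N(0,\Gamma).$$

**Proof.** All sums are over $\mathcal D_n$. Put $\hat m=n^{-1}\sum_ih_i(\tilde\beta_0)$ and $\zeta_i=g_i(\beta')/(n\pi_i^\circ)$. Lemmas 1 and 3, with unit weights, give
$$\hat m\to Eh,\qquad \frac1n\sum_ig_i(\beta')\to0,\qquad \sum_i\pi_i^\circ\zeta_i\zeta_i^T\to\Gamma.$$
Regularity follows from (A.3) and $n\pi_i\ge(1-\gamma_n)\upsilon/\hat m$. For fixed $L$, Lemma 1 and (A.4) also give
$$\max_{\|X_i\|\le L}\|\zeta_i\|=O_*(1),\qquad \sum_{\|X_i\|>L}\pi_i^\circ\|\zeta_i\|^2\le CT(L)+o_*(1).\tag{A.6}$$

Given the pilot, the vector in the lemma is $r^{-1/2}$ times a centered sum of $r$ independent copies of $\xi=g_I(\beta')/(n\pi_I)$, where $I$ has law $\pi$. Write $\pi_i=(1-\gamma_n)\pi_i^\circ+d_i$, so that $d_i\ge0$ and $\sum_id_i=\gamma_n$. Then
$$0\le\frac1{(1-\gamma_n)\pi_i^\circ}-\frac1{\pi_i}\le\frac1{(1-\gamma_n)^2}\min\left\{\frac{d_i}{(\pi_i^\circ)^2},\frac1{\pi_i^\circ}\right\}.$$
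Use the first bound for $\|X_i\|\le L$ and the second otherwise. By (A.6), the second-moment matrix of $\xi$ differs from $\Gamma$ by at most $CT(L)+o_*(1)$. As $L$ is arbitrary and the mean of $\xi$ tends to zero, its covariance tends to $\Gamma$.

By (A.6) again, indices with $\|X_i\|\le L$ contribute nothing to the Lindeberg sum with probability tending to one, and the others contribute at most $CT(L)+o_*(1)$. The Lindeberg–Feller theorem (van der Vaart, 1998, Proposition 2.27) completes the proof. □

**Proof of Theorem 1.** Take $M_n=\infty$. The uniform pilot weights are regular by (A.3). By Lemma 3, the pilot gradient at $\beta_t$ tends to $Eg=0$, so $\tilde\beta_0\to\beta_t$ by Lemma 2. Likewise $\hat\beta\to\beta_t$. Choose $\delta_n\to0$ with
$$\|\tilde\beta_0-\beta_t\|+\|\hat\beta-\beta_t\|+r^{-1/2}=O_*(\delta_n).$$
Condition (A.4) holds by (C.2). Eventually $\hat\beta$ is interior, so $\sum_ig_i(\hat\beta)=0$, and (A.5) with unit weights gives (3.1).

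For the weights of Step 2, Lemma 4 with $\beta'=\hat\beta$ gives $\sqrt r\,\nabla\ell_\omega(\hat\beta)\xrightarrow{d}N(0,\Gamma)$. By Lemma 2, $\breve\beta-\hat\beta=O_*(r^{-1/2})$. Hence $\nabla\ell_\omega(\breve\beta)=0$ with probability tending to one, and (A.5) yields the conditional normal limit for almost every data sequence.

Averaging over the data, for each $u\in\mathbb R^p$,
$$Ee^{\mathrm iu^T\sqrt r(\breve\beta-\beta_t)}=e^{-u^TVu/2}\,Ee^{\mathrm iu^T\sqrt r(\hat\beta-\beta_t)}+o(1).\tag{A.7}$$
The left side tends to $e^{-u^TVu/2}$ for all $u$ exactly when $\sqrt r(\hat\beta-\beta_t)\to0$ in probability. By (3.1), this is equivalent to $\sqrt r\,\bar g_n\to0$ in probability. □

**Proof of Proposition 1.** In this proof the data are random. Put $u=\tilde\beta_0-\beta_t$. The matrix $E(gg^T)$ is finite and positive definite, and $r_0=o(n)$, so $\sqrt{r_0}\,\bar g_n=o_P(1)$. By the Lindeberg–Feller theorem given the data, $\sqrt{r_0}$ times the pilot gradient at $\beta_t$ converges to $N\{0,E(gg^T)\}$.

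Lemma 2 gives $u=O_P(r_0^{-1/2})$. By a union bound, the largest covariate norm in the pilot is $o_P(\sqrt{r_0})$, so the pilot Hessian tends to $\Lambda$ uniformly between $\beta_t$ and $\tilde\beta_0$. Thus $\sqrt{r_0}\,u$ has a nondegenerate normal limit. There are therefore $c_1,c_2>0$ such that, for large $n$ and every unit vector $v$,
$$P\big(\sqrt{r_0}\,|v^Tu|\ge c_1,\ \sqrt{r_0}\,\|u\|\le c_2\big)\ge3/4.$$

Put $z_n=n^{1/\nu}/\sqrt{r_0}$, which is at least a positive multiple of $\log n$. Choose $L>1$ with $(c_1L-c_2)z_n\ge6\log n$ for large $n$. Given the pilot, the remaining $n-o(n)$ observations are independent with law $P$. With conditional probability tending to $cL^{-\nu}e^{-c}$, exactly one of them has $\|X_i\|>n^{1/\nu}$, and this one, with index $k$, has $\|X_k\|>Ln^{1/\nu}$. Given this event, its direction is independent of the pilot. Also, $\max_iw_i\le n$ with probability tending to one.

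Consequently, with probability bounded away from zero, we have $\max_iw_i\le n$ and $|u^TX_k|\ge c_1Lz_n$, while $\|X_i\|\le n^{1/\nu}$ and $|u^TX_i|\le c_2z_n$ for all $i\ne k$. On this event,
$$h_k(\tilde\beta_0)\ge w_k(\tilde\beta_0)-2\ge n^{-1}e^{c_1Lz_n}-2,\qquad \sum_{i\ne k}h_i(\tilde\beta_0)\le Cn^3e^{c_2z_n}.$$
The chance that any of the $r$ draws misses $k$ is then $O(rn^4n^{-6})=o(1)$. □

We now analyze Sweep$(a,b,s)$. With $\pi_i$ the probabilities used on $S_j$, define
$$\sigma=\|\bar g_n\|+s^{-1/2},\qquad \tau_j=\frac1n\sum_{i\in S_j}W_i,\qquad N_j=\frac1n\sum_{i\in D_j}(\omega_i-1)g_i,$$
$$v_j^2=\frac{2^j}{sn^2}\sum_{i\in S_j}\frac{\|g_i\|^2}{\pi_i},\qquad e_j=\min\{v_j,2^{2-j}\tau_j\},\qquad R_j=e_j+\|N_j-N_{j-1}\|.$$
Note that $\sum_{j>k}\tau_j\le T(k)$ for every integer $k\ge0$.

**Lemma 5.** *Suppose that $s\to\infty$, $2^b\ge\sqrt s$, the final weights are regular on $D_b$, and $N_a=O_*(\sigma)$. Then*
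$$\sum_{j=a+1}^bR_j=O_*(\sigma),\qquad \beta^{(b)}-\beta_t=O_*(\sigma).$$
*If also $T(a)s^{-1/2}=o(\sigma)$, then $\sum_{j=a+1}^bR_j=o_*(\sigma)$.*

**Proof.** Sums over $j$ are restricted to $a<j\le b$. Condition on all draws preceding those from $S_j$. The second moment of $\|N_j-N_{j-1}\|$ is at most $v_j^2$. Each weight has mean one, and $\|g_i\|\le2^{1-j}W_i$ on $S_j$. Hence the first moment is at most $2^{2-j}\tau_j$, however poor the probabilities are. Therefore
$$E^*(R_j\mid\text{preceding draws})\le2e_j.\tag{A.8}$$

For $j\ge1$, the criterion defining $\beta^{(j)}$ has gradient $\bar g_n+N_j-P_n(g;\|X\|>2^j)$ at $\beta_t$, and
$$\|P_n(g;\|X\|>2^j)\|\le2^{-j}T(2^j).\tag{A.9}$$
Apply Lemma 2 for $j\ge j_0$, and compactness of $\Theta$ for $j<j_0$. There is a constant $C_0$ such that, on an event $G_n$ with $P^*(G_n)\to1$,
$$\|\beta^{(j)}-\beta_t\|\le C_0(\sigma+2^{-j}+\|N_j\|)\quad\text{for all }a\le j\le b.\tag{A.10}$$

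Let $I_j$ be the indicator of $\|\beta^{(j-1)}-\beta_t\|\le4C_02^{-j}$. It is determined before $S_j$ is sampled. If $I_j=1$, Lemma 1 applies on $S_j$ with $x\le4C_0$, and gives
$$v_j^2=\frac{2^j}{s}\left\{\frac1n\sum_{i\in S_j}h_i(\beta^{(j-1)})\right\}\left\{\frac1n\sum_{i\in S_j}\frac{\|g_i\|^2}{h_i(\beta^{(j-1)})}\right\}\le\frac{C\tau_j^2}{s}.$$
By (A.8),
$$E^*\sum_jI_jR_j\le CT(a)s^{-1/2}.\tag{A.11}$$

Fix $\varepsilon>0$. By (A.11) and the assumption on $N_a$, there is $B\ge1$ such that the event
$$G_n'=G_n\cap\Big\{\|N_a\|+\sum_jI_jR_j\le B\sigma\Big\}$$
has probability at least $1-\varepsilon$ for large $n$. Let $J$ be the largest integer with $B\sigma\le2^{-J}$. Since $\sigma\to0$, we have $J\to\infty$.

We claim that on $G_n'$, $I_j=1$ for all $a<j\le\min(J,b)$. Suppose that $I_l=1$ for all $a<l<j$. Then $\|N_{j-1}\|\le B\sigma\le2^{-j}$, and also $\sigma\le2^{-j}$. Thus (A.10) gives $\|\beta^{(j-1)}-\beta_t\|\le4C_02^{-j}$, and the claim follows by induction.

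For the remaining layers, (A.8) gives
$$E^*\sum_{j>J}R_j\le8\sum_{j>J}2^{-j}\tau_j\le8B\sigma T(J)=o(\sigma).\tag{A.12}$$
On $G_n'$ we have $\sum_jR_j\le\sum_jI_jR_j+\sum_{j>J}R_j$. Since $\varepsilon$ is arbitrary, (A.11), (A.12) and Markov's inequality prove both statements about $\sum_jR_j$. Finally, $\|N_b\|\le\|N_a\|+\sum_jR_j$ and $2^{-b}\le\sigma$, so (A.10) proves the statement about $\beta^{(b)}$. □

**Proof of Theorem 2.** We first work with a fixed data sequence. By passing to subsequences, we may assume that $\sqrt{r_0}\|\bar g_n\|$ and $\sqrt r\|\bar g_n\|$ converge in $[0,\infty]$.

*Regularity.* The normalizing constant in (3.2) is at most $1+r_0/r$. Hence, for large $n$, the probabilities of Step 2 satisfy
$$r\pi_i\ge\frac{r_0q_i}{2},\qquad \pi_i\ge\Big(1-\frac{r_0}r\Big)\frac{h_i(\tilde\beta_0)}{n\hat m}.\tag{A.13}$$
For fixed $j$, Lemma 1 bounds $n^{-1}\sum_{i\in S_j}h_i(\beta)$ uniformly over $\beta\in\Theta$ and $n$. Since $h\ge\upsilon$, the numbers $nq_i$, $i\in S_j$, are bounded below by a positive constant. By (A.3) and (A.13), the weights of Steps 1 and 2 are regular. So are the final weights, because Step 3 changes only weights with $\|X_i\|>2^{K_0}\to\infty$.

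*Steps 1 and 2.* Lemma 5 applies to Step 1, where $N_0=0$, and gives
$$\tilde\beta_0-\beta_t=O_*(\|\bar g_n\|+r_0^{-1/2}).$$
Let $Q=n^{-1}\sum_{i\in D_{K_0}}(\omega_i-1)g_i$, with the weights of Step 2. There are two cases.

If $\sqrt{r_0}\|\bar g_n\|$ is bounded, take $\delta_n=r_0^{-1/2}$ and $M_n=2^{K_0}\le2\sqrt{r_0}$. Then (A.4) holds, and Lemma 4 and (A.13) give
$$\sqrt r\,Q\xrightarrow{d}N(0,\Gamma).\tag{A.14}$$

If $\sqrt{r_0}\|\bar g_n\|\to\infty$, the last part of Lemma 5 shows that the quantities $e_j$ of Step 1 satisfy $\sum_je_j=o_*(\|\bar g_n\|)$. Given Step 1, the norm of the contribution of $S_j$ to $Q$ has second moment at most $2v_j^2$, by (A.13), and first moment at most $2^{2-j}\tau_j$. Thus $E^*(\|Q\|\mid\text{Step 1})\le\sqrt2\sum_je_j$, and $Q=o_*(\|\bar g_n\|)$.

Now put $\sigma=\|\bar g_n\|+r^{-1/2}$. In both cases $Q=O_*(\sigma)$, and $Q=o_*(\sigma)$ if $\sqrt r\|\bar g_n\|\to\infty$.

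*Step 3.* Apply Lemma 5 with $a=K_0$, $b=K$, $s=r$ and $N_a=Q$. Since $T(K_0)\to0$, the lemma and (A.9) give, for the final weights,
$$\beta^\dagger-\beta_t=O_*(\sigma),\qquad \nabla\ell_\omega(\beta_t)=\bar g_n+Q+o_*(\sigma).\tag{A.15}$$
In particular, $\nabla\ell_\omega(\beta^\dagger)=0$ with probability tending to one.

*The case of bounded $\sqrt r\|\bar g_n\|$.* Here (A.14) holds. Apply (A.5) with $\delta_n=r^{-1/2}$ and $M_n=2^K\le2\sqrt r$. Together with (A.15), it yields
$$\sqrt r(\beta^\dagger-\beta_t+\Lambda^{-1}\bar g_n)=-\Lambda^{-1}\sqrt r\,Q+o_*(1)\xrightarrow{d}N(0,V).$$
Lemma 3 with the same choices gives $\hat\Lambda\to\Lambda$. With $\delta_n=r_0^{-1/2}$ and $M_n=2^{K_0}$, Lemmas 1 and 3 give $\hat\Gamma\to\Gamma$.

*The case $\sqrt r\|\bar g_n\|\to\infty$.* Here $\nabla\ell_\omega(\beta_t)=\bar g_n+o_*(\|\bar g_n\|)$. If $\sqrt r\|\beta^\dagger-\beta_t\|\le A$ and $n$ is large, then $\nabla\ell_\omega(\beta^\dagger)=0$, and Lemma 1 gives
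$$\sqrt r\,\|\nabla\ell_\omega(\beta_t)\|\le CAe^{2A}\,\frac1n\sum_i\omega_iW_i.$$
The right side is $O_*(1)$, while the left side diverges. Therefore
$$P^*(\sqrt r\|\beta^\dagger-\beta_t\|\le A)\to0\quad\text{for every }A.\tag{A.16}$$
If (C.2) holds, (A.5) applies with $\delta_n=\sigma$ and gives
$$\beta^\dagger-\beta_t=-\Lambda^{-1}\bar g_n+o_*(\|\bar g_n\|).\tag{A.17}$$

*Averaging over the data.* Part (i) follows from (A.15) and Fatou's lemma. For (ii), fix $B$. For almost every data sequence, the conclusions of the bounded case hold along those $n$ with $\sqrt r\|\bar g_n\|\le B$. Dominated convergence, followed by $B\to\infty$, proves (ii).

If $\sqrt r\,\bar g_n$ is tight, so is $\sqrt r(\beta^\dagger-\beta_t)$, by (i). Otherwise there are $\varepsilon>0$, a subsequence and constants $B_n\to\infty$ with $P(\sqrt r\|\bar g_n\|>B_n)\ge\varepsilon$. By (A.16) and dominated convergence, along this subsequence
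$$\liminf_nP(\sqrt r\|\beta^\dagger-\beta_t\|>A)\ge\varepsilon\quad\text{for every }A.$$
This proves the first equivalence in (iii). Either side of the second equivalence now implies that $\sqrt r\,\bar g_n$ is tight. By (ii), the factorization (A.7) then holds with $\beta^\dagger$ in place of $\breve\beta$ and $-\Lambda^{-1}\bar g_n$ in place of $\hat\beta-\beta_t$. The second equivalence follows.

For (iv), choose $B_n\to\infty$ with $P(\sqrt r\|\bar g_n\|>B_n)\to1$, and apply (A.17) and dominated convergence. □

**Proof of Corollary 1.** In (a), the Marcinkiewicz–Zygmund strong law gives $n^{1-1/\alpha}\bar g_n\to0$ almost surely, so parts (i) and (iii) of Theorem 2 apply. In (b) with $\lambda<\infty$, use part (ii) and factor the characteristic function as in (A.7). If $\lambda=\infty$, then $\sqrt r\|\bar g_n\|\to\infty$ in probability because $P(S=0)=0$. Part (iv) and (3.1) give the result. □

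**Proof of Theorem 3.** Apart from continuity, convexity and $w\ge1$, the proofs of Theorems 1 and 2 use the loss only through Lemmas 1 and 2 and the bounds $w(\beta)\|X\|$ and $w(\beta)\|X\|^2$ on its gradient and Hessian. These two bounds hold by the new definition of $w$.

Integrating (3.4) gives
$$|\rho'(y,u+v)|\le|\rho'(y,u)|+(e^{|v|}-1)\rho''(y,u).$$
Hence $w(\beta')\le2e^{|(\beta'-\beta)^TX|}w(\beta)$ for all $\beta$ and $\beta'$. The new $h$ satisfies $h\ge\upsilon$ and (A.2), so Lemma 1 holds. In the proof of Lemma 2, replace the lower bound 2 by the minimum of $\rho''(Y,\beta^TX)$ over the support of $\chi$ and the convex hull of $\Theta$. This minimum is positive by compactness. □
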